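# How Many Variables Ever Enter the LASSO Path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When sparsity and noise variance are unknown, one can run a sparse recovery algorithm at every value of its tuning parameter and list the variables in order of first appearance. We determine how long this list can become. Under restricted isometry, each LASSO solution for a $k$-sparse signal is known to have $O(k)$ nonzero entries. We prove that the entire path, down to the noise level, contains $O(k\ln^2k)$ distinct variables, however many columns or knots there are. The bound also covers multiple measurement vectors and block sparsity. This order is attained, and we find the exact constant. For noiseless data and a restricted isometry constant $\delta\le15/17$ of order much larger than $k$, the worst case is
$$(1+o(1))\,\frac1{\pi^2}\Big(\sqrt{\tfrac{1+\delta}{1-\delta}}-1\Big)^2k\ln^2k .$$
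For Gaussian designs the logarithms disappear: a false variable is at most twice as likely to have ever entered the path as to be in the current solution. For subspace pursuit and CoSaMP, the list can have order $k^2$ variables under any fixed restricted isometry constant.

**Index Terms:** Compressive sensing, LASSO, regularization path, restricted isometry, support aggregation.

## I. INTRODUCTION

The tuning parameters of sparse recovery algorithms depend on the sparsity or the noise variance, and a user rarely knows either. One remedy is to run the algorithm at every value of its parameter, list the variables as they first appear, and let the data decide where to cut the list. Kallummil and Kalyani [1] call this *support aggregation* and use it to apply generalized residual ratio thresholding (GRRT) to LASSO.

Their guarantee needs the irrepresentable condition, under which no false variable precedes a true one. Under the restricted isometry conditions usual in compressive sensing, false variables can enter, leave, and be replaced by others. The list keeps all of them. This article determines how many there can be.

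### A. Notations used

$\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_{op}$ is the operator norm. We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$ and $\mathrm i=\sqrt{-1}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathcal A}$ is the indicator vector of a set $\mathcal A$.

### B. Problem statement

As in [1], we observe
$$\mathbf Y=\mathbf X\mathbf B+\mathbf W,\qquad \mathbf X\in\mathbb R^{n\times p},\quad \mathbf B\in\mathbb R^{p\times L}.$$
The rows of $\mathbf B$ are divided into blocks $\mathbf B_j$ of $l_b$ rows, and $\mathbf X_j$ denotes the corresponding columns. The set $\mathcal S$ of nonzero blocks has size $k$. Its members are called *true* and all other blocks *false*. The single measurement vector (SMV) scenario is $L=l_b=1$. The noise is arbitrary, and we put $\omega=\max_j\|\mathbf X_j^T\mathbf W\|$.

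The block restricted isometry constant (RIC) $\delta_K$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf D\|^2\le\|\mathbf X\mathbf D\|^2\le(1+\delta)\|\mathbf D\|^2$$
whenever $\mathbf D$ has at most $K$ nonzero blocks. LASSO [2], in its group form [3], solves
$$\min_{\mathbf D}\ \tfrac12\|\mathbf Y-\mathbf X\mathbf D\|^2+\lambda\sum_j\|\mathbf D_j\|.\tag{1}$$
The solution is zero for $\lambda\ge\lambda_1=\max_j\|\mathbf X_j^T\mathbf Y\|$.

The *aggregated support* $\mathcal U(\lambda_0)$ is the set of blocks that are nonzero in some solution at some $\lambda\ge\lambda_0$. We study
$$N(\lambda_0)=|\mathcal U(\lambda_0)\setminus\mathcal S|.$$
Following [1], $k_{min\text{-}agg}$ is the length of the shortest initial segment of the first-appearance list that contains $\mathcal S$. GRRT examines only the first $k_{max}$ entries, so it must miss a true variable when $k_{min\text{-}agg}>k_{max}$.

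### C. Prior art

In computational statistics, $\mathcal U$ is known as the ever-active set. It governs the working set and storage of pathwise solvers [4], [5]. First-appearance order is also used by the knockoff filter [6].

False variables are excluded altogether under irrepresentable or coherence conditions [1], [7], [8]. A fixed RIC implies neither, and false variables can appear early even for Gaussian designs [9]. Under restricted isometry or sparse eigenvalue conditions, the solution at each *single* $\lambda$ above the noise level has $O(k)$ nonzero entries [10]–[12]. These results do not control the union over $\lambda$.

One can bound the union by counting the linear segments of the path. For general designs there can be $(3^p+1)/2$ segments [13]. The known bounds for randomly perturbed designs [14], [15] grow polynomially with $p$. We know of no earlier bound on $N$ that is polynomial in $k$ and independent of $p$ under a fixed RIC.

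For orthogonal matching pursuit, which never removes a variable, $O(k)$ selections suffice [16]. For subspace pursuit (SP) [17] and CoSaMP [18], the conditions under which aggregation succeeds are left open in [1, Sec. IV-C].

### D. Contributions of this article

We connect the LASSO path with the Rademacher–Menshov theory of orthogonal series and obtain the following results.

1. A finite sample bound $N=O(k\ln^2k)$ holds for all $L$ and $l_b$. It improves to $O(k\ln^2\ln(\lambda_1/\lambda_0))$ when this is smaller (Theorem 1).
2. Both forms are sharp, including the leading constant (Theorem 2). The order $k\ln^2k$ occurs even for matrices with the optimal order of rows (Theorem 3).
3. For Gaussian columns, aggregation at most doubles the expected number of false variables. No sparsity or sample size assumption is needed (Theorem 4).
4. For SP and CoSaMP, the worst case has order $k^2$ (Theorem 5).

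### E. Outline of this article

Section II recalls the algorithms. Section III treats LASSO under restricted isometry, and Section IV treats Gaussian designs. Section V treats SP and CoSaMP. Section VI draws the consequences for $k_{max}$. The longer proofs are in the appendices.

## II. ALGORITHMS AND BASIC PROPERTIES

### A. LASSO

Put $t=1/\lambda$, let $\hat{\mathbf B}(t)$ solve (1), and define
$$\boldsymbol\Theta(t)=t\big(\mathbf Y-\mathbf X\hat{\mathbf B}(t)\big),\qquad \mathbf Z(t)=\mathbf X^T\boldsymbol\Theta(t).$$
We use three standard facts. They also underlie the screening rules of [19].

**A1)** A matrix $\hat{\mathbf B}$ is a solution if and only if $\|\mathbf Z_j\|\le1$ for all $j$, and $\mathbf Z_j=\hat{\mathbf B}_j/\|\hat{\mathbf B}_j\|$ whenever $\hat{\mathbf B}_j\ne0$. We call $j$ *tight* if $\|\mathbf Z_j\|=1$.

**A2)** $\boldsymbol\Theta(t)$ is the projection of $t\mathbf Y$ onto $\{\boldsymbol\Theta:\max_j\|\mathbf X_j^T\boldsymbol\Theta\|\le1\}$. It is therefore the same for all solutions and is continuous in $t$, with $\boldsymbol\Theta(0)=0$.

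**A3)** Subgradients are monotone: $\langle\mathbf Z(t)-\mathbf Z(s),\hat{\mathbf B}(t)-\hat{\mathbf B}(s)\rangle\ge0$.

### B. SP and CoSaMP

Both algorithms take a sparsity level $j$ and start from the zero estimate. An iteration selects the $j$ (SP) or $2j$ (CoSaMP) columns most correlated with the residual and merges them with the current support. It fits least squares on the merged set and keeps the $j$ coefficients of largest magnitude.

SP then refits on the kept set. It stops, returning the previous support, when the residual norm fails to decrease. Aggregation lists variables by the smallest level $j$ at which they are returned.

## III. AGGREGATED SUPPORT OF LASSO

Fix an integer $m\ge1$ and $\lambda_0>0$, and suppose $\delta_{k+2m}\le\delta$ with $0<\delta<1$. Define
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \eta=\frac{\omega}{\lambda_0},\qquad d=(\sqrt\kappa-1)^2\big(\sqrt k+2\eta\sqrt{k+2m}\big)^2 .$$
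Our only assumption is
$$\mu:=1-\eta-\sqrt{d/m}>0.\tag{2}$$
Without noise, (2) reads $m>(\sqrt\kappa-1)^2k$. For $m=k$ this holds when $\delta_{3k}<3/5$. With noise, (2) holds when $\delta_{3k}\le1/4$ and $\lambda_0\ge4\omega$, and then $d/\mu^2\le7k$.

### A. Behaviour of correlations along the path

Write
$$T=1/\lambda_0,\qquad \phi_\pm=1\pm\delta,\qquad \gamma=\sqrt{\phi_-\phi_+},\qquad \zeta=\sqrt{\phi_+}-\sqrt{\phi_-},$$
so that $\zeta^2/\phi_-=(\sqrt\kappa-1)^2$. Define
$$\mathbf H(t)=t\big(\mathbf B-\hat{\mathbf B}(t)\big),\qquad \mathbf E(t)=(\mathbf X^T\mathbf X-\gamma\mathbf I)\mathbf H(t),$$
with $\mathbf H(0)=0$. We track the false blocks through the vector $\mathbf v(t)$ with entries
$$v_j(t)=\big(\|\mathbf E_j(t)\|-\sqrt{d/m}\big)_+,\qquad j\notin\mathcal S .$$
The shift $\gamma$ produces the sharp constant. The threshold makes $\mathbf v(t)$ sparse, so that a RIC of order $k+2m$ controls all its coordinates at once.

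**Lemma 1.** Assume (2). For $0<t\le T$:

1. The solution is unique, and $\|\mathbf X\mathbf H(t)\|\le R:=(1+\eta)\sqrt{k/\phi_-}$.
2. $\mathbf v(t)$ has fewer than $m$ nonzero entries.
3. Every tight false block satisfies $v_j(t)\ge\mu$.

Lemma 1 is a version of the sparsity bound in [10] and uses a similar continuity argument. The next lemma compares different points of the path.

**Lemma 2.** Assume (2). There is a continuous nondecreasing function $F$ with $F(0)=0$ and $F(T)\le d$ such that
$$\|\mathbf v(t)-\mathbf v(s)\|^2\le\frac{t-s}{t+s}\big(F(t)-F(s)\big),\qquad 0\le s<t\le T.\tag{3}$$

*Proof.* Both lemmas are proved in Appendix A. ∎

Thus, when time is measured by $F$, the increments of $\mathbf v$ are no larger than those of an orthogonal series.

### B. A maximal inequality

**Lemma 3.** Let $\mathbf v_0=0,\mathbf v_1,\dots,\mathbf v_M$ be real vectors with $\|\mathbf v_a-\mathbf v_b\|^2\le|a-b|$ for all $a,b$. Then
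$$\Big(\sum_j\max_a\mathbf v_a[j]^2\Big)^{1/2}\le\sqrt M\Big(\frac{\ln M}{\pi}+3\Big).$$

*Proof.* Given in Appendix B. ∎

With a larger constant, this is the Rademacher–Menshov inequality [20]. The constant $1/\pi$ is familiar from triangular truncation of matrices [21]. We include a proof because our increments need not be orthogonal.

### C. Guarantees for the aggregated support

**Theorem 1.** Assume (2), and let $\Lambda=\ln(\lambda_1/\lambda_0)$. Then $N=N(\lambda_0)$ is zero or satisfies
$$N\le\frac d{\mu^2}\Big(\frac1\pi\ln\min\{N,\lceil\Lambda\rceil\}+4\Big)^2.\tag{4}$$

*Proof.* Suppose $N\ge1$, and put $M=\min\{N,\lceil\Lambda\rceil\}$. Choose $0=t_0\le\dots\le t_M=T$ with $F(t_a)=aF(T)/M$. By (3), $\|\mathbf v(t_a)-\mathbf v(t_b)\|^2\le|a-b|\,d/M$. Lemma 3 gives
$$\Big(\sum_j\max_av_j(t_a)^2\Big)^{1/2}\le\sqrt d\Big(\frac{\ln M}\pi+3\Big).$$

For each $j\in\mathcal U(\lambda_0)\setminus\mathcal S$, Lemma 1 gives a time $s_j\in[1/\lambda_1,T]$ with $v_j(s_j)\ge\mu$. Choose $a(j)$ with $s_j\in[t_{a(j)-1},t_{a(j)}]$, and put
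$$e^2=\sum_{j\in\mathcal U(\lambda_0)\setminus\mathcal S}\big|v_j(s_j)-v_j(t_{a(j)})\big|^2 .$$
Each term is at most $d/M$, so $e^2\le Nd/M$.

For a second bound, fix $a$. Arrange the times $s_j$ with $a(j)=a$, together with $t_a$, as $u_0\le\dots\le u_l=t_a$. We use the triangle inequality, then (3) with $\frac{t-s}{t+s}\le\frac12\ln\frac ts$, and then Cauchy–Schwarz. The contribution of these indices to $e^2$ is at most
$$\Big(\sum_{i=1}^l\|\mathbf v(u_i)-\mathbf v(u_{i-1})\|\Big)^2\le\frac d{2M}\ln\frac{u_l}{u_0}.$$
The intervals $[u_0,u_l]$ lie in $[1/\lambda_1,T]$ and have disjoint interiors. Hence $e^2\le\Lambda d/(2M)$.

By the choice of $M$, one of the two bounds gives $e\le\sqrt d$. The triangle inequality now yields $\mu\sqrt N\le\sqrt d\,(\pi^{-1}\ln M+4)$. ∎

To make (4) explicit, put $A=d/\mu^2$. Since $\pi^{-1}\ln N+4\le5N^{1/4}$, we first get $N\le625A^2$. Substituting back gives $N=O(A\ln^2(2+A))$. Substituting once more gives
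$$N\le(1+o(1))\,\pi^{-2}A\ln^2A\qquad(A\to\infty).\tag{5}$$

**Corollary 1.** Let $B_{min}$ and $B_{max}$ be the smallest and largest norms of a true block. If $\delta_{3k}\le1/4$ and $B_{min}\ge7\sqrt k\,\omega$, then for an absolute constant $C$,
$$k_{min\text{-}agg}\le Ck\ln^2\Big(2+\min\Big\{k,\ \ln\frac{3kB_{max}}{B_{min}}\Big\}\Big).$$

*Proof.* Take $m=k$, $\delta=1/4$ and $\lambda_0=4B_{min}/(7\sqrt k)$, so that $\eta\le1/4$. Lemma 1 gives $\|\mathbf H(T)\|\le\frac53\sqrt k<TB_{min}$. Every true block is therefore nonzero at $\lambda_0$, and $k_{min\text{-}agg}\le k+N(\lambda_0)$. Also $\lambda_1\le\frac54\sqrt kB_{max}+\omega$, so $\lambda_1/\lambda_0\le3kB_{max}/B_{min}$. Apply Theorem 1. ∎

### D. The exact worst case

Fix $\delta$, $L$ and $l_b$. Let $N^*(k,K,\Lambda)$ be the supremum of $N(\lambda_0)$ over all noiseless problems with unit norm columns, $k$ true blocks, $\delta_K\le\delta$ and $\ln(\lambda_1/\lambda_0)\le\Lambda$. The dimensions $n$ and $p$ are unrestricted. The value $\Lambda=\infty$ corresponds to the entire path.

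**Theorem 2.** Let $0<\delta\le15/17$. If $k$, $\Lambda$ and $K/k$ tend to infinity, then
$$N^*(k,K,\Lambda)=(1+o(1))\,\frac{(\sqrt\kappa-1)^2}{\pi^2}\;k\,\ln^2\min\{k,\Lambda\}.$$
The lower bound is attained by matrices with $\|\mathbf X^T\mathbf X-\mathbf I\|_{op}\le\delta$.

*Proof.* Given in Appendix C. ∎

The construction uses a discrete Hilbert transform, the device behind Menshov's examples of divergent orthogonal series [20]. It can be compressed to very few rows.

**Theorem 3.** Fix $0<\delta<1$ and an integer $C\ge2$. For all large $k$ there is a noiseless SMV problem with unit norm columns such that
$$\delta_{Ck}\le\delta,\qquad p=\Theta(k\ln^2k),\qquad n=O(k\ln(p/k)),\qquad k_{min\text{-}agg}=p .$$
The last equality persists under all sufficiently small noise.

*Proof.* Given in Appendix D. ∎

In this example $n=O(k\ln\ln k)$, and every false column enters the path before the last true one.

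## IV. AGGREGATED SUPPORT FOR GAUSSIAN DESIGNS

The preceding examples align the false columns with the path. Independent columns obey a reflection principle instead. Let $\mathcal A(\lambda_0)$ be the set of variables that are nonzero in every solution at $\lambda_0$. When the solution is unique, this is its support.

**Theorem 4.** In the SMV scenario, suppose $\mathbf X_j\sim\mathcal N(0,\varsigma^2\mathbf I_n)$ is independent of the collection formed by $\mathbf Y$ and the other columns. Then for every $\lambda_0>0$,
$$\mathbb P\big(j\in\mathcal U(\lambda_0)\big)\le2\,\mathbb P\big(j\in\mathcal A(\lambda_0)\big).$$
The factor $2$ is optimal. If every false column satisfies the hypothesis, then
$$\mathbb E\,N(\lambda_0)\le2\,\mathbb E\,|\mathcal A(\lambda_0)\setminus\mathcal S|\le2n .$$

*Proof.* We leave out column $j$, a standard device that is used to study path length in [15]. Condition on $\mathbf Y$ and the other columns. Let $\boldsymbol\theta(t)$ be the scaled residual $\boldsymbol\Theta(t)$ of the reduced problem, and put $G(t)=\mathbf X_j^T\boldsymbol\theta(t)$.

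If $|G(t)|<1$, then by A1) and A2) variable $j$ vanishes in every solution of the full problem at $t$. If $|G(T)|>1$, it vanishes in no solution at $T$.

Property A3) reads $\langle\boldsymbol\theta(t)-\boldsymbol\theta(s),\boldsymbol\theta(t)/t-\boldsymbol\theta(s)/s\rangle\le0$. For $s<t$ this rearranges to
$$\|\boldsymbol\theta(t)-\boldsymbol\theta(s)\|^2\le\frac{t-s}{t+s}\big(\|\boldsymbol\theta(t)\|^2-\|\boldsymbol\theta(s)\|^2\big).$$
Hence $\|\boldsymbol\theta(t)\|$ is nondecreasing and $\langle\boldsymbol\theta(s),\boldsymbol\theta(t)\rangle\ge\|\boldsymbol\theta(s)\|^2$.

The continuous centred Gaussian process $G$ therefore has the same variances as Brownian motion at the times $\varsigma^2\|\boldsymbol\theta(t)\|^2$, and its covariances are at least as large. By Slepian's inequality [22], its supremum is stochastically no larger. The Brownian reflection principle gives
$$\mathbb P\Big(\sup_{t\le T}G(t)\ge1\Big)\le2\,\mathbb P\big(G(T)>1\big).$$
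Adding the same bound for $-G$ proves the first claim. Sum over the false columns for the last claim, noting that some solution has at most $n$ nonzero entries.

For optimality, let the other columns form $\mathbf I_n$. Take $\mathbf Y[a]=b^{-a}$, $T=b^n$ and $\varsigma^2=1/(nu^2)$. As $b\to\infty$, the sequence $G(b^a)$, $a\in[n]$, tends to a Gaussian random walk. As $n\to\infty$, the limiting ratio of the two probabilities is at least
$$\mathbb P\Big(\sup_{x\le1}|\beta(x)|>u\Big)\Big/\,\mathbb P\big(|\beta(1)|>u\big)$$
for a Brownian motion $\beta$. This tends to $2$ as $u\to\infty$. ∎

**Remark 1.** Let $\mathbf X$ have independent $\mathcal N(0,1/n)$ entries with $n\ge Ck\ln(ep/k)$. Then $\delta_{3k}\le1/4$ except with probability $2e^{-cn}$ [23]. For each fixed noiseless signal, Lemma 1 and Theorem 4 give $\mathbb E\,N\le2k+O(1)$ over the entire path.

## V. AGGREGATED SUPPORTS OF SP AND COSAMP

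If SP or CoSaMP returns $\mathcal S$ at level $k$, then $k_{min\text{-}agg}\le1+2+\dots+k$. This trivial bound has the right order.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. For every $0<\delta<1$ and all large $k$, there is a noiseless SMV problem with unit norm columns and $\|\mathbf X^T\mathbf X-\mathbf I\|_{op}\le\delta$ for which
$$k_{min\text{-}agg}\ge c\,\delta^2k^2 .$$
This holds for SP, and for CoSaMP run for at least three iterations, under any rule for breaking ties.

*Proof.* Given in Appendix E. ∎

In particular, no fixed RIC can supply the condition asked for in [1, Sec. IV-C].

## VI. CHOICE OF $k_{max}$

The default in [1] is $k_{max}=\lfloor(n+1)/(2l_b)\rfloor$. Under the hypotheses of Corollary 1, the first $k_{max}$ blocks to enter the LASSO path contain $\mathcal S$ once $n\ge Cl_bk\ln^2(2+k)$. This screening guarantee uses no knowledge of $k$ or the noise variance, and it needs no irrepresentable condition.

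The order of $n$ cannot be reduced. Pad the example of Theorem 3 with zero rows, up to any $n<p=\Theta(k\ln^2k)$. At high signal to noise ratio, every cut of the list at $n$ or fewer entries then misses a true variable.

For signals whose dynamic range is polynomial in $k$, Corollary 1 lowers the required $k_{max}$ to $O(k(\ln\ln k)^2)$. For SP and CoSaMP, it must have order $k^2$ in the worst case.

## VII. CONCLUSIONS

Under restricted isometry, aggregating the LASSO path enlarges the support by a factor of order $\ln^2k$ in the worst case. The corresponding factor is $2$ in expectation for Gaussian false columns, and of order $k$ for SP and CoSaMP. When $\delta>15/17$ or $K/k$ stays bounded, our results still give the order $k\ln^2k$ provided (2) holds with a fixed margin. They do not give the leading constant in those cases.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

For $x\in[\phi_-,\phi_+]$ we have
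$$(x-\gamma)^2-\zeta^2x=(x-\phi_-)(x-\phi_+)\le0 .$$
Let $\mathbf D$ be supported on a set $\mathcal V$ of at most $k+2m$ blocks. Diagonalizing $\mathbf X_{\mathcal V}^T\mathbf X_{\mathcal V}$ gives
$$\big\|\big((\mathbf X^T\mathbf X-\gamma\mathbf I)\mathbf D\big)_{\mathcal V}\big\|\le\zeta\|\mathbf X\mathbf D\|.\tag{6}$$
Cauchy–Schwarz and the RIC give
$$|\langle\mathbf W,\mathbf X\mathbf D\rangle|\le\Omega\|\mathbf X\mathbf D\|,\qquad \Omega:=\omega\sqrt{(k+2m)/\phi_-}.\tag{7}$$

*Proof of Lemma 1.* Call $t\in(0,T]$ *good* if some solution has at most $m$ nonzero false blocks. Consider such a solution. Since $\boldsymbol\Theta=\mathbf X\mathbf H+t\mathbf W$,
$$\|\mathbf X\mathbf H\|^2=\sum_j\langle\mathbf H_j,\mathbf Z_j-t\mathbf X_j^T\mathbf W\rangle .$$
By A1), a false block contributes at most $-(1-\eta)\|\mathbf H_j\|\le0$. The true blocks contribute at most $(1+\eta)\sqrt k\|\mathbf H\|\le R\|\mathbf X\mathbf H\|$. Thus $\|\mathbf X\mathbf H\|\le R$.

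For any set $\mathcal J$ of $m$ false blocks, (6) gives $\|\mathbf E_{\mathcal J}\|^2\le\zeta^2R^2\le d$. This proves statement 2. For a tight false block,
$$\mathbf E_j=\mathbf Z_j+\gamma t\hat{\mathbf B}_j-t\mathbf X_j^T\mathbf W,$$
where $\hat{\mathbf B}_j$ is a nonnegative multiple of $\mathbf Z_j$. Hence $\|\mathbf E_j\|\ge1-\eta$, which proves statement 3.

Consequently, fewer than $m$ false blocks are tight. The tight columns are linearly independent, so the solution is unique.

It remains to show that every $t\in(0,T]$ is good. Small $t$ are good because the solution is zero. The good set is open in $(0,T]$, since blocks that are not tight remain so nearby. It is also closed. Indeed, along a sequence of good points converging in $(0,T]$ the solutions are bounded, and a subsequential limit is a solution with at most $m$ nonzero false blocks. Connectedness completes the proof. ∎

*Proof of Lemma 2.* Define
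$$F(t)=\zeta^2\big(\|\mathbf X\mathbf H(t)\|^2+2R\Omega t+\Omega^2t^2\big).$$
This function is continuous by A2), vanishes at $0$, and satisfies $F(T)\le\zeta^2(R+\Omega T)^2\le d$.

Let $0<s<t\le T$. Let $\mathcal V$ be the union of $\mathcal S$ and the supports of $\mathbf v(s)$ and $\mathbf v(t)$. By Lemma 1, $|\mathcal V|\le k+2m$, and $\mathcal V$ supports both $\mathbf H(s)$ and $\mathbf H(t)$. Put
$$\rho=\frac{t-s}{t+s},\qquad \boldsymbol\Delta=\mathbf X\big(\mathbf H(t)-\mathbf H(s)\big),\qquad \boldsymbol\Sigma=\mathbf X\big(\mathbf H(t)+\mathbf H(s)\big),\qquad \mathbf Q=\boldsymbol\Delta-\rho\boldsymbol\Sigma .$$
Since $\mathbf X(\hat{\mathbf B}(t)-\hat{\mathbf B}(s))=-\frac{t+s}{2st}\mathbf Q$, property A3) becomes
$$\langle\boldsymbol\Delta+(t-s)\mathbf W,\mathbf Q\rangle\le0.\tag{8}$$
Substitute $\boldsymbol\Delta=\mathbf Q+\rho\boldsymbol\Sigma$ and use (7). This gives
$$\|\mathbf Q\|\le2\rho R+(t-s)\Omega=\rho\big(2R+(t+s)\Omega\big).$$
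Using (7) and (8) again,
$$\|\boldsymbol\Delta\|^2=\rho\langle\boldsymbol\Delta,\boldsymbol\Sigma\rangle+\langle\boldsymbol\Delta,\mathbf Q\rangle\le\rho\langle\boldsymbol\Delta,\boldsymbol\Sigma\rangle+(t-s)\Omega\|\mathbf Q\|\le\frac\rho{\zeta^2}\big(F(t)-F(s)\big).$$
In particular, $F$ is nondecreasing. Each $v_j$ is a $1$-Lipschitz function of $\mathbf E_j$, so (6) yields
$$\|\mathbf v(t)-\mathbf v(s)\|\le\|(\mathbf E(t)-\mathbf E(s))_{\mathcal V}\|\le\zeta\|\boldsymbol\Delta\| .$$
This proves (3) for $s>0$. The case $s=0$ follows by taking a limit. ∎

## APPENDIX B: PROOF OF LEMMA 3

Extend the sequence by $\mathbf v_{a+M}=\mathbf v_a+\mathbf v_M$. Then $\mathbf w_a=\mathbf v_a-\frac aM\mathbf v_M$ has period $M$. For $0\le a\le M$, it is a convex combination of $\mathbf v_a$ and $\mathbf v_a-\mathbf v_M$, so $\|\mathbf w_a\|\le\sqrt M$. Define
$$D(r)=\frac1M\sum_{a=0}^{M-1}\|\mathbf w_{a+r}-\mathbf w_a\|^2 .$$

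Let $1\le r\le M$. The vectors $\mathbf w_{a+r}-\mathbf w_a$ are the vectors $\mathbf v_{a+r}-\mathbf v_a$ with their mean subtracted. The latter have squared norm at most $r$ if $a+r\le M$, and at most $2r$ otherwise. The second case occurs for fewer than $r$ values of $a$. Hence $D(r)\le r+r^2/M$.

By periodicity, $D(r)\le2M$ for all $r$. With $h=\sum_{r=1}^M1/r$, we obtain
$$\sum_{r\ge1}\frac{D(r)}{r^2}\le h+3 .$$

Expand $\mathbf w_a=\sum_{l=0}^{M-1}\mathbf c_le^{2\pi\mathrm ila/M}$. Parseval's identity and the formula
$$\sum_{r\ge1}\frac{2(1-\cos rx)}{r^2}=\frac{x(2\pi-x)}2,\qquad 0\le x\le2\pi,$$
give
$$\sum_{l=1}^{M-1}\frac{2\pi^2l(M-l)}{M^2}\|\mathbf c_l\|^2\le h+3 .$$
Since $\sum_{l=1}^{M-1}\frac1{l(M-l)}\le 2h/M$ and $h\le1+\ln M$, Cauchy–Schwarz gives
$$\sum_{l=1}^{M-1}\|\mathbf c_l\|\le\frac{\sqrt{Mh(h+3)}}\pi\le\frac{\sqrt M}{\pi}\Big(\ln M+\frac52\Big).$$

Finally, $\max_{0\le a\le M}|\mathbf v_a[j]|\le|\mathbf v_M[j]|+\sum_{l=0}^{M-1}|\mathbf c_l[j]|$. Take Euclidean norms over $j$, and use $\|\mathbf v_M\|,\|\mathbf c_0\|\le\sqrt M$ and $2+\frac5{2\pi}<3$. ∎

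## APPENDIX C: PROOF OF THEOREM 2

For the upper bound, apply (4) and (5) with $\eta=0$ and $m=\lfloor(K-k)/2\rfloor$. Then $\mu\to1$.

For the lower bound, we may assume $\delta<15/17$, that is, $\kappa<16$. The endpoint follows by using smaller constants that increase to $15/17$. It also suffices to treat SMV. For other scenarios, replace $\mathbf X$ by $\mathbf X\otimes\mathbf I_{l_b}$ and multiply each coefficient by one fixed $l_b\times L$ matrix of unit norm. This preserves A1).

### Step 1: A discrete Hilbert transform

Put
$$z=\min\{k,\Lambda\},\qquad M=\lfloor z/\ln^3z\rfloor,\qquad J=\lceil\ln M\rceil,\qquad q=\Big\lfloor\frac{k-1}{JM}\Big\rfloor .$$
Then $q\to\infty$, $JMq\sim k$ and $\ln M\sim\ln z$. Throughout, $z$ is large and implied constants depend only on $\delta$.

Define the $M\times M$ matrix
$$\mathbf C[a,a']=\frac1M\cot\frac{\pi(a-a'+\frac12)}M=-\frac{\mathrm i}M\sum_{l=1}^{M-1}e^{2\pi\mathrm il(a-a'+1/2)/M}.$$
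The second expression shows that $\|\mathbf C\|_{op}=1$ and $\mathbf C\mathbf 1=0$. Put
$$\ell(a)=\frac1M\sum_{x=0}^{a-1}\cot\frac{\pi(x+\frac12)}M .$$
Direct summation gives
$$\sum_{a''\le a}\mathbf C[a',a'']=\ell(a')-\ell(|a-a'|).\tag{9}$$
We have $\ell(0)=0$ and $\ell(a)=\ell(M-a)$. Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$, for $1\le a<M$,
$$\ell(a)\ge\ell(1)\ge\tfrac12,\qquad \ell(a)=\pi^{-1}\ln\min\{a,M-a\}+O(1).\tag{10}$$
Call $a$ *central* if $\min\{a,M-a\}\ge M/\ln M$. Uniformly over central $a$, we have $\ell(a)\sim\pi^{-1}\ln M$.

### Step 2: Prototype columns

We first build a small collection of vectors, called prototypes. Each will later be split into many columns.

Order the pairs $g=(i,a)\in[J]\times[M]$ lexicographically and identify them with $1,\dots,JM$. We call $i$ the *stage* of $g$. Let $\mathbf f_g$ be orthonormal vectors, and set $\mathbf f_{0,a}=0$. With $b=\sqrt\gamma-\sqrt{\phi_-}$, the true prototypes are
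$$\bar{\mathbf x}_{i,a}=\sqrt\gamma\,\mathbf f_{i,a}-\frac bM\sum_{a'}\mathbf f_{i-1,a'} .$$
Define $\tau_0=0$ and $\sqrt\gamma\,\tau_i=1+b\tau_{i-1}$. Then $\tau_i$ increases to $1/\sqrt{\phi_-}$, and
$$b\tau_i\le\kappa^{1/4}-1<1.\tag{11}$$

For each $g=(i,a)$ with $a$ central, put
$$r_g=\Big\lfloor\frac{q\,\zeta^2\tau_i^2\,\ell(a)^2}{(1+1/M)^2}\Big\rfloor .$$
Thus $q\le r_g=O(q\ln^2M)$. Choose $\epsilon_g\in(0,1]$ such that $\epsilon_g\zeta\tau_i\ell(a)\sqrt{q/r_g}=1+1/M$. The false prototypes are
$$\tilde{\mathbf x}_g=\epsilon_g\zeta\sum_{a'}\mathbf C[a,a']\,\mathbf f_{i,a'}+\mathbf o_g .$$
The vectors $\mathbf o_g$ are orthogonal to all the $\mathbf f_{g'}$. They are chosen so that the false prototypes have Gram matrix $(\gamma+\zeta^2)\mathbf I$. This is possible because the Gram matrix of the first terms is at most $\zeta^2\mathbf I$.

We claim that the Gram matrix of all prototypes has spectrum in $[\phi_-,\phi_+]$. Consider true coefficient vectors that are constant within each stage. On these, the map $\mathbf f_g\mapsto\bar{\mathbf x}_g$ is $\sqrt\gamma\,\mathbf I$ minus $b$ times a shift. Its singular values lie in
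$$[\sqrt\gamma-b,\sqrt\gamma+b]\subseteq[\sqrt{\phi_-},\sqrt{\phi_+}],$$
because $2\sqrt\gamma\le\sqrt{\phi_-}+\sqrt{\phi_+}$.

Since $\mathbf C\mathbf 1=0$, this subspace is invariant under the Gram matrix. On its orthogonal complement, the Gram matrix has diagonal blocks $\gamma\mathbf I$ and $(\gamma+\zeta^2)\mathbf I$. The off-diagonal block has norm at most $\sqrt\gamma\,\zeta$. The spectrum therefore lies between the eigenvalues of
$$\begin{pmatrix}\gamma&\sqrt\gamma\,\zeta\\ \sqrt\gamma\,\zeta&\gamma+\zeta^2\end{pmatrix}.$$
This matrix has trace $\phi_-+\phi_+$ and determinant $\phi_-\phi_+$, which proves the claim.

### Step 3: The design and the signal

Replace each prototype $\mathbf x$ by a group of $s$ columns, where $s=q$ for a true prototype and $s=r_g$ for a false one. The columns are
$$\frac{\mathbf x}{\sqrt s}+\sqrt{\frac{s-\|\mathbf x\|^2}{s-1}}\;\boldsymbol\Phi\Big(\mathbf e_l-\frac{\mathbf 1}s\Big),\qquad l\in[s].\tag{12}$$
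Here $\mathbf e_l$ is the standard basis of $\mathbb R^s$, and $\boldsymbol\Phi$ embeds $\mathbb R^s$ isometrically into new coordinates, separately for each group.

These columns have unit norm. The coefficient vector $\mathbf 1/\sqrt s$ maps to $\mathbf x$. Coefficient vectors of mean zero map into the new coordinates with distortion $1+o(1)$. Hence $\|\mathbf X^T\mathbf X-\mathbf I\|_{op}\le\delta$.

Give every variable in true group $g$ the coefficient $M^{-4g}$. Add $k-JMq\ge1$ further true columns, orthonormal in new coordinates, with coefficient $M^{-4JM-4}$. Put
$$t_g=M^{4g+2},\qquad \lambda_0=1/t_{JM}.$$
The additional variables decouple from the others and are zero for $\lambda\ge\lambda_0$. We omit them below, so that $\mathbf Y=\sqrt q\sum_gM^{-4g}\bar{\mathbf x}_g$.

Let $\boldsymbol\theta$ lie in the span of the prototypes. The correlation of a column in (12) with $\boldsymbol\theta$ is $\langle\mathbf x,\boldsymbol\theta\rangle/\sqrt s$, which is $O(\|\boldsymbol\theta\|/\sqrt q)$. In particular $\lambda_1\le1$, and
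$$\ln(\lambda_1/\lambda_0)\le(4JM+2)\ln M\le z\le\Lambda .$$

### Step 4: Every false variable enters

Fix $g=(i,a)$ with $a$ central. We exhibit the solution at $t=t_g$. Let
$$\boldsymbol\theta^0=\sqrt q\sum_{(i',a')\le g}\tau_{i'}\mathbf f_{i',a'} .$$
This vector lies in the span of $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_g$. Its correlations with the columns are as follows.

- True groups $g'\le g$ have correlation $\sqrt\gamma\,\tau_{i'}-b\tau_{i'-1}=1$.
- Later true groups have correlation of magnitude at most $\kappa^{1/4}-1<1$, by (11).
- False groups outside stage $i$ have correlation $0$.
- By (9), the false group $(i,a')$ has correlation
$$\Big(1+\frac1M\Big)\Big(1-\frac{\ell(|a-a'|)}{\ell(a')}\Big).$$
This equals $1+1/M$ when $a'=a$. Otherwise its magnitude is at most $1-1/\ln M$, by (10).

Let $\mathbf P$ project onto the orthogonal complement of $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_g$. Set
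$$\boldsymbol\theta=\boldsymbol\theta^0+t\mathbf P\mathbf Y-\alpha\mathbf P\tilde{\mathbf x}_g ,$$
where $\alpha$ makes the correlation of false group $g$ exactly $1$. Since $\|t\mathbf P\mathbf Y\|=O(\sqrt q/M^2)$,
$$\alpha\|\mathbf P\tilde{\mathbf x}_g\|^2/\sqrt{r_g}=1/M+O(1/M^2).$$
As $\|\mathbf P\tilde{\mathbf x}_g\|^2\ge\phi_-$, we get $0<\alpha=O(\sqrt q\ln M/M)$.

Passing from $\boldsymbol\theta^0$ to $\boldsymbol\theta$ leaves the true groups $g'\le g$ at correlation $1$. It changes the other correlations by $O(\ln M/M)$. Thus all columns outside those groups and false group $g$ have correlation strictly below $1$ in magnitude.

By construction,
$$t\mathbf Y-\boldsymbol\theta=\sum_{g'\le g}\alpha_{g'}\bar{\mathbf x}_{g'}+\alpha\tilde{\mathbf x}_g$$
for some numbers $\alpha_{g'}$. The prototypes are well conditioned and $\|\boldsymbol\theta\|=O(\sqrt{qJM})$. Therefore
$$\alpha_{g'}\ge t\sqrt q\,M^{-4g'}-O(\sqrt{qJM})\ge\sqrt q\,\big(M^2-O(\sqrt{JM})\big)>0 .$$
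Assign the coefficient $\alpha_{g'}/(t\sqrt q)$ to each variable of true group $g'\le g$, and $\alpha/(t\sqrt{r_g})$ to each variable of false group $g$. This vector has scaled residual $\boldsymbol\theta$ and satisfies A1). Its tight columns are linearly independent, so it is the unique solution.

Every false variable thus enters the path. Consequently,
$$N(\lambda_0)=\sum_gr_g=(1+o(1))\,JMq\,\frac{\zeta^2}{\phi_-}\,\frac{\ln^2M}{\pi^2}=(1+o(1))\,\frac{(\sqrt\kappa-1)^2}{\pi^2}\,k\ln^2z .\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 3

We may assume $\delta<15/17$. Use Appendix C with $z=k$, so that $p=\Theta(k\ln^2k)$ and $r_g=O(\ln^4k)$.

In (12), the vectors $\mathbf e_l-\mathbf 1/s$ sum to zero. Step 4 therefore does not need the embeddings $\boldsymbol\Phi_g$ of different false groups to have orthogonal ranges. We place them all in one new space of dimension $n'=\lceil C'k\ln(p/k)\rceil$, with $C'$ large.

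Let $\boldsymbol\Gamma$ have $n'$ rows, one column for each false variable, and independent $\mathcal N(0,1/n')$ entries. On a fixed subspace of dimension $s$, it changes norms by a factor within $1\pm(\sqrt s+x)/\sqrt{n'}$, except with probability $2e^{-x^2/2}$ [24]. By union bounds, the following hold simultaneously with positive probability.

1. $\|\boldsymbol\Gamma\|_{op}=O(\ln k)$.
2. The submatrix $\boldsymbol\Gamma_g$ of each false group has singular values $1+O(\ln^2k/\sqrt k)$.
3. Take any $Ck$-sparse vector, centre its entries within each false group, and multiply them by the factors in (12). Then $\boldsymbol\Gamma$ preserves the norm of the resulting false part up to a factor $1\pm\delta/10$.

For the third item, the vectors concerned lie in $\binom p{Ck}$ subspaces of dimension at most $Ck$.

Set $\boldsymbol\Phi_g=\boldsymbol\Gamma_g(\boldsymbol\Gamma_g^T\boldsymbol\Gamma_g)^{-1/2}$. These are exact isometries, so the columns keep unit norm. By items 1 and 2, their concatenation differs from $\boldsymbol\Gamma$ by $o(1)$ in operator norm.

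Only the action of $\mathbf X$ on the centred false part has changed, and its image remains orthogonal to the images of the other parts. Item 3 therefore gives $\delta_{Ck}\le\delta$. The total number of rows is $O(k)+n'$.

Step 4 applies unchanged, since its at most $k+r_g\le2k$ tight columns are still independent. The additional true variables of Step 3 enter only below $\lambda_0$, so $k_{min\text{-}agg}=p$. All inequalities in Step 4 are strict, and the additional variables remain decoupled under noise. The conclusion therefore persists for sufficiently small $\mathbf W$. ∎

## APPENDIX E: PROOF OF THEOREM 5

The algorithms depend only on $\mathbf G=\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$. We specify $\mathbf G$ and take $\mathbf X=\mathbf G^{1/2}$. A small perturbation will steer each sparsity level to its own pattern of true variables. Each pattern will then attract its own group of false variables.

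### Step 1: Construction

Let $\nu=16^e$ be the largest power of $16$ with $21\nu\le k$. Split $\mathcal S$ into
$$\mathcal P=\mathbb F_{16}^e\times\mathbb F_{16}\qquad\text{and}\qquad\mathcal C=[k-16\nu].$$
Let $\mathcal Q_1,\dots,\mathcal Q_\nu\subset\mathcal P$ be the graphs of the linear functionals on $\mathbb F_{16}^e$, and put $\mathcal Q_0=\emptyset$. Each graph has $\nu$ points, and two distinct graphs share $\nu/16$ points.

Define $\chi_a=\mathbf 1_{\mathcal Q_a}-\frac1{16}\mathbf 1_{\mathcal P}$ on $\mathcal S$, and write $\chi_a(\mathcal A)=\sum_{i\in\mathcal A}\chi_a[i]$. These vectors are orthogonal and satisfy
$$\|\chi_a\|^2\le\nu,\qquad \chi_a(\mathcal S)=0,\qquad \chi_a(\mathcal Q_l)=0\quad(l\ne a).$$

For each $a\in[\nu]$, create a group $\mathcal F_a$ of $r=\lfloor\delta^2\nu/100\rfloor$ false variables. The false variables have Gram matrix $\mathbf I$, and
$$\mathbf G[u,i]=-4\chi_a[i]/\nu\qquad(u\in\mathcal F_a,\ i\in\mathcal S).$$
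This cross block has norm at most $4\sqrt{r/\nu}\le0.4\,\delta$.

The true variables have Gram matrix $\mathbf I-\epsilon\mathbf A$. The matrix $\mathbf A$ is symmetric, and its only nonzero entries are given by
$$\mathbf A[i,i']=3\quad(i\ne i'\in\mathcal P),\qquad \mathbf A[i,l]=2\big(\mathbf 1_{\mathcal Q_l}[i]-\mathbf 1_{\mathcal Q_{l-1}}[i]\big)\quad(i\in\mathcal P,\ l\in[\nu]\subset\mathcal C).$$
For small $\epsilon>0$, $\mathbf G$ has unit diagonal and $\|\mathbf G-\mathbf I\|_{op}\le\delta$. Define the signal by
$$(\mathbf I-\epsilon\mathbf A)\mathbf B_{\mathcal S}=\mathbf 1+\epsilon\mathbf c,$$
where $\mathbf c[l]=1/l$ on $\mathcal C$ and $\mathbf c=0$ on $\mathcal P$. Fix a level $j$ with $0.95\nu\le j\le\nu$.

### Step 2: The first two iterations

For $\mathcal A\subseteq\mathcal S$, define the score $s_i(\mathcal A)=\mathbf c[i]+\sum_{l\in\mathcal A}\mathbf A[i,l]$. The least squares coefficient of $i\in\mathcal A$ on the set $\mathcal A$ is
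$$1+\epsilon s_i(\mathcal A)+O(\epsilon^2).$$
For an estimate supported on $\mathcal A$ with entries $1+O(\epsilon)$, the same expression gives the residual correlation of each $i\in\mathcal S\setminus\mathcal A$. Variables in $\mathcal A$ have correlation $O(\epsilon)$. So do all false variables, as long as $\mathcal A\subseteq\mathcal C$.

The first iteration therefore keeps $[j]\subset\mathcal C$. The scores are then $2$ on $\mathcal Q_j$, zero on the rest of $\mathcal P$, and $1/l$ for $l\in\mathcal C$.

The second merged set thus consists of an initial segment of $\mathcal C$ and some number $h\ge j$ of points of $\mathcal Q_j$. On this set, points of $\mathcal Q_j$ have score at least $3(h-1)$, and points of $\mathcal C$ have score at most $2h+1$. The second iteration keeps a set $\mathcal T\subseteq\mathcal Q_j$ of size $j$.

The squared norm of the least squares fit on $\mathcal A\subseteq\mathcal S$ is
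$$|\mathcal A|+\epsilon\Big(2\sum_{i\in\mathcal A}\mathbf c[i]+\sum_{i,l\in\mathcal A}\mathbf A[i,l]\Big)+O(\epsilon^2).$$
The coefficient of $\epsilon$ rises from at most $2j$ to $3j(j-1)$. Hence SP continues.

### Step 3: Later iterations

We now compute at $\epsilon=0$. Every comparison used below is strict, and there are finitely many possible merged and kept sets. The conclusions therefore hold for all small $\epsilon>0$.

For the estimate $\mathbf 1_{\mathcal T}$, the variables of $\mathcal F_a$ have residual correlation $4\chi_a(\mathcal T)/\nu$. This exceeds $3$ for $a=j$ and has magnitude at most $0.2$ otherwise. True variables outside $\mathcal T$ have correlation $1$. The third merged set thus has the form
$$\mathcal F_j\cup\mathcal A,\qquad \mathcal A\subseteq\mathcal S,\quad |\mathcal A|\le3\nu,\quad |\mathcal A\cap\mathcal Q_j|\ge j-r\ge0.94\nu.\tag{13}$$

Put $\rho=r/\nu\le0.01$. On any set of the form (13), the normal equations give all false variables the coefficient
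$$\xi=\frac{4\chi_j(\mathcal A)/\nu}{1-16\rho\sum_{i\in\mathcal A}\chi_j[i]^2/\nu}\in[3,5].$$
They give each $i\in\mathcal A$ the coefficient $1+4\rho\xi\chi_j[i]\in[0.98,1.2]$, which is strictly largest on $\mathcal Q_j$. Pruning therefore keeps $\mathcal F_j\cup\mathcal T'$, where $\mathcal T'\subseteq\mathcal Q_j$ has size $j-r$.

With or without refitting, the estimate on $\mathcal T'$ is a constant no larger than $1.2$. For $a\ne j$ we have $|\chi_a(\mathcal T')|\le0.06\nu$, so the residual correlations in $\mathcal F_a$ have magnitude below $0.3$. The at least $20\nu$ true variables outside $\mathcal T'$ have correlation at least $0.98$. The next merged set again has the form (13). By induction, $\mathcal F_j$ is kept in all subsequent iterations.

For SP, the third iteration raises the squared norm of the fit from $j$ to
$$(j-r)\big(1+\tfrac{15}4\rho\xi\big)>j ,$$
so it is accepted. Both algorithms therefore return a set containing $\mathcal F_j$.

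### Step 4: Counting

At least $\nu/20$ levels each contribute $r$ distinct false variables. It remains to check that some true variable is missed at every level $j\le\nu$.

There are at least $4\nu$ variables $l\in\mathcal C$ with $l>\nu$. Each is orthogonal to all other columns, so its residual correlation is $1+\epsilon/l$ whenever it is outside the current support. The last of them is always outranked by at least $2\nu$ others and is never selected.

Hence $k_{min\text{-}agg}\ge r\nu/20$. Since $\nu\ge k/336$, this is at least $c\,\delta^2k^2$. ∎
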